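\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\He}{He}

\title{Bounded and Positive Convex Priors:\\ Spectral Lower Bounds and Sharp Examples}
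\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how rough a convex (log-concave) prior can be if its samples must be
bounded, continuous or nonnegative. Suppose that the covariance operator has
eigenvalues $\gamma_1^2\ge\gamma_2^2\ge\cdots$ and uniformly bounded
eigenfunctions. We show that each of the three requirements forces
$\sum_k\gamma_k/\sqrt k<\infty$, whatever the dependence between the
coefficients. For stationary convex priors on the torus with a given radially
nonincreasing spectrum we obtain exact criteria. Let $s_j$ be the size of the
spectrum at frequency $2^j$. Some such prior has continuous samples if and only if
$\sum_j s_j<\infty$, and all of them do if and only if
$\sum_j\sup_{i\ge j}s_i<\infty$. Among those with continuous samples, the worst
exponential integrability constant of the uniform norm is of order
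$1/\sup_j s_j$. The bounds use the recently proved
Kannan--Lov\'asz--Simonovits inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem of recovering an element $u$ of a Banach space $X$ from noisy
data $y=\mathcal G(u)+\eta$. In the Bayesian approach \cite{stuart} one chooses a
prior $\mu_0$ on $X$, and the solution is the posterior measure
\begin{equation}\label{bayes}
\frac{\mathrm d\mu^y}{\mathrm d\mu_0}(u)=\frac1{Z(y)}\exp(-\Phi(u;y)).
\end{equation}
Hosseini and Nigam \cite{HN} showed that \eqref{bayes} is well-posed if $\Phi$
satisfies mild growth and continuity conditions and
\begin{equation}\label{kappa}
\int_X\exp(\kappa\|u\|_X)\dd\mu_0(u)<\infty
\end{equation}
for a large enough $\kappa$. Every convex measure satisfies \eqref{kappa} for some
$\kappa>0$. They construct such measures as laws of series
\begin{equation}\label{series}
u=\sum_k\gamma_k\xi_k\psi_k
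\end{equation}
with independent log-concave coefficients $\xi_k$. For an orthonormal system in
$L^2$ and standardized coefficients, it is enough that $\gamma\in\ell^2$.

Much less is known when the uniform norm matters. Continuous samples are obtained
in \cite[\S4.5]{HN} through a Sobolev embedding, and the same section points out
the lack of a general method for estimating $\kappa$. Positivity is proposed in
\cite[\S5]{HN} as a use for convex priors. One might hope to gain a great deal in
these problems by giving up independence, since a convex measure stays convex when
it is conditioned to be bounded or positive.

Our goal is to find out how much can be gained. The first result is a lower bound.
If the $\psi_k$ are orthonormal and uniformly bounded, and the $\xi_k$ are
standardized, uncorrelated and jointly log-concave, then
\begin{equation}\label{intro-lower}
\EE\|u\|_\infty\ \ge\ c\sum_k\gamma_k^*/\sqrt k ,
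\end{equation}
where $\gamma^*$ is the nonincreasing rearrangement of $\gamma$. The same sum
bounds from below the average of any function that can be added to $u$ to make it
nonnegative (Theorem~\ref{thm:lower}).

The second result concerns centered stationary convex priors on the torus $\TT^d$.
Suppose that the Fourier coefficient at $k\ne0$ has standard deviation $a(|k|)$,
with $a$ nonincreasing, and that the coefficient at $0$ vanishes. Put
$s_j=2^{jd/2}a(2^j)$. Taking extrema over all such priors, we prove
(Theorem~\ref{thm:sharp})
\begin{equation}\label{intro-sharp}
\inf\EE\|u\|_\infty\asymp\sum_j s_j,\qquad
\sup\EE\|u\|_\infty\asymp\sum_j\sup_{i\ge j}s_i,\qquad
\inf\kappa(\mu_0)\asymp\frac1{\sup_j s_j}.
\end{equation}
The last infimum is over priors with continuous samples, and $\kappa(\mu_0)$ is
the supremum of the constants allowed in \eqref{kappa} for $X=C(\TT^d)$.

The two series in \eqref{intro-sharp} are classical. For Fourier series with
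independent random signs or Gaussian coefficients, convergence of the first is the
necessary condition of Paley and Zygmund for boundedness, and convergence of the
second is a sufficient condition for continuity \cite[Chs.~7, 8]{kahane}. Neither
is sharp in that setting, where the exact criterion is a metric entropy integral
\cite{MP}. By \eqref{intro-sharp}, both are sharp for stationary convex measures.

The classical proofs use independence, or invariance under changes of sign of the
coefficients. The latter is also assumed in the recent work \cite{BMM,uncond} on
suprema of log-concave processes. A stationary convex measure need have neither
property. For a general centered log-concave vector in $\RR^n$, every expected
norm agrees with that of the Gaussian vector with the same covariance up to a
factor $C\sqrt{\log n}$; see \cite{EL} and \cite[Cor.~1.3]{harge}. For the
log-correlated spectrum $|k|^{-d/2}\one_{1\le|k|\le n}$, this places
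$\EE\|u\|_\infty$ between $(\log n)^{1/2}$ and $(\log n)^{3/2}$. We obtain the
order $\log n$ for every stationary convex measure. Lower bounds of this order were
known for particular models. Examples are the planar free field conditioned to be
positive \cite{BDG} and planar random surfaces with nearest-neighbor interactions
\cite{MiP}. We assume no locality or Markov property.

The following examples motivate the results. We return to them in
Section~\ref{sec:examples}.

\begin{example}[A spectrum at the edge of continuity]\label{ex:critical}
Let $a(r)=r^{-d/2}(\log er)^{-\nu}$ with $\nu>1/2$, so that the samples lie in
$L^2(\TT^d)$. The stationary Gaussian prior is continuous exactly when $\nu>1$.
The Gaussian comparison just mentioned does not decide what other stationary convex
priors do when $1/2<\nu\le3/2$.
\end{example}

\begin{example}[A nonnegative source]\label{ex:positive}
In source inversion, as in \cite[\S4.4]{HN}, the unknown is nonnegative. Suppose
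that we want a convex prior with mean one and the same variance in each octave of
frequencies up to a resolution $n$. How large can the variance be?
\end{example}

\begin{example}[Permeability of a porous medium]\label{ex:darcy}
In \cite[\S4.5]{HN} the unknown is a log-permeability in $C^1(\TT^2)$, and the
prior is rescaled by a factor that depends on the unknown constant $\kappa$. We
would like to read both the regularity and this factor from the spectrum.
\end{example}

The next subsection fixes notation and states the main results that we quote.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:stationary} proves
the upper bounds for stationary priors and constructs the extremal priors.
Section~\ref{sec:examples} treats discretization and the three examples.

\subsection{Key definitions}
The letters $c,C$ denote positive constants that may change from line to line. They
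are absolute unless we say otherwise. The symbols $\lesssim$ and $\asymp$ hide
constants that depend only on $d$. We write $|\cdot|$ for the Euclidean norm and
$\|u\|_\infty\in[0,\infty]$ for the essential supremum of $|u|$. For a sequence $z$,
let $z_1^*\ge z_2^*\ge\cdots$ be its rearranged moduli, and define the Lorentz norms
\[
\|z\|_{2,1}=\sum_{i\ge1}\frac{z_i^*}{\sqrt i},\qquad
\|z\|_{2,\infty}=\sup_{0<|B|<\infty}|B|^{-1/2}\sum_{k\in B}|z_k| .
\]
Then $\sup_i\sqrt i\,z_i^*\le\|z\|_{2,\infty}\le2\sup_i\sqrt i\,z_i^*$ and
$\|z\|_{2,\infty}\le\|z\|_2\le\|z\|_{2,1}$.

A Radon probability measure $\mu$ is \emph{convex} if
$\mu(tA+(1-t)B)\ge\mu(A)^t\mu(B)^{1-t}$ for compact $A,B$ and $0<t<1$. We use the
following facts freely \cite{borell}. Convexity is preserved by continuous linear
maps, products, weak limits and conditioning on closed convex sets. A measurable
subspace has measure $0$ or $1$. A measurable seminorm $q$ with
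$\mu(q\le r)\ge3/4$ satisfies
\begin{equation}\label{borell}
\mu(q>tr)\le3^{-t/2},\qquad t\ge1 .
\end{equation}
We also need the two theorems below. The first is the
Kannan--Lov\'asz--Simonovits inequality, proved in recent preprints. The second is
the solution of the slicing problem, written in terms of the differential entropy
$\ent$.

\begin{theorem}[{\cite[Thm.~1.1]{BKL}; see also \cite{BK}}]\label{thm:KLS}
There is an absolute constant $C_0$ such that
$\Var f(W)\le C_0\|\Cov W\|_{\mathrm{op}}\,\EE|\nabla f(W)|^2$ for every random
vector $W$ in $\RR^n$ with a log-concave density and every locally Lipschitz $f$
with $\EE f(W)^2<\infty$.
\end{theorem}

\begin{theorem}[\cite{KL}]\label{thm:slicing}
Every such $W$ satisfies $\ent(W)\ge\frac12\log\det\Cov W-Cn$.
\end{theorem}

\begin{definition}
Let $\TT^d=\RR^d/\ZZ^d$ and $e_k(x)=e^{2\pi ik\cdot x}$. A \emph{stationary convex
prior} is a centered, translation invariant convex measure on the real space
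$L^2(\TT^d)$. Its \emph{spectrum} is the even sequence
$\gamma_k=(\EE|\hat u_k|^2)^{1/2}$, $k\in\ZZ^d$. We write $\mathcal P(\gamma)$ for
the set of stationary convex priors with spectrum $\gamma$.
\end{definition}

For a finite symmetric set $\Gamma\subset\ZZ^d$, let $X_\Gamma$ be the space of real
trigonometric polynomials with frequencies in $\Gamma$, with the $L^2$ inner
product. If these frequencies satisfy $|k|\le n$, Bernstein's inequality gives
$\|\partial_iu\|_\infty\le2\pi n\|u\|_\infty$ on $X_\Gamma$.

\section{A lower bound}\label{sec:lower}
Stationarity is not needed in this section. We consider the series \eqref{series}
with nonnegative $\gamma\in\ell^2$, under the following assumptions.

\begin{assumption}\label{as:basis}
The $\psi_k$ are real orthonormal functions on a probability space
$(\Omega,\lambda)$, and $|\psi_k|\le M$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:coef}
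There is $b\ge1$ such that every finite subfamily of the $\xi_k$ has a centered
convex law with covariance $\preceq bI$, and $\Var\xi_k\ge1/b$ for all $k$.
\end{assumption}

The series then converges in $L^2(\PP\otimes\lambda)$. The Karhunen--Lo\`eve
expansion of any centered convex measure on $L^2$ satisfies
Assumption~\ref{as:coef} with $b=1$. If the covariance is translation invariant on
$\TT^d$, the real Fourier basis gives Assumption~\ref{as:basis} with $M=\sqrt2$.

The idea is to observe the coefficients in Gaussian noise, and to shift the
observation so as to raise the posterior mean of $u(x)$. The linear response has
the size claimed in \eqref{intro-lower}. The nonlinear response is smaller once we
average over $x$, because of the following estimate.

\begin{lemma}\label{lem:tensor}
Let $m\ge2$, and let $\{\psi_k\}$ be a finite real or complex orthonormal system on
$(\Omega,\lambda)$ with $|\psi_k|\le M$. Let $T_{k_0\dots k_m}$ be a symmetric array
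with $\sum_{k_1,\dots,k_m}|T_{k_0\dots k_m}|^2\le1$ for each $k_0$. Put
\[
W_{k_0\dots k_m}=\int\psi_{k_0}\cdots\psi_{k_m}\dd\lambda,\qquad
S(v,z)=\sum_{k_0,\dots,k_m}
|T_{k_0\dots k_m}W_{k_0\dots k_m}v_{k_0}z_{k_1}\cdots z_{k_m}| .
\]
If $z$ has at most $N$ nonzero entries and $B$ is a set of indices, then
\begin{align}
S(\one_B,z)&\le(CM)^m\sqrt{m!}\;\|z\|_{2,\infty}^m
 \min\{|B|^{1/2},(N|B|)^{1/4}\},\label{T1}\\
S(z,z)&\le(CM)^m\sqrt{m!}\;\|z\|_{2,\infty}^{m-1}\|z\|_2^2.\label{T2}
\end{align}
\end{lemma}

\begin{proof}
Let $w=|W|^2/M^{2m}$. By Bessel's inequality, the sum of $w$ over any one index is
at most $1$. Fix one of the $m+1$ indices and call the others $l_1,\dots,l_m$. Let
$q_1,\dots,q_m$ be sequences with $0\le q_i\le\tau_i$ and $\#\{q_i>t\}\le1/t$ for
all $t>0$. We claim that, for positive $\theta_i$ with sum $1$,
\begin{equation}\label{young}
\sum_{l_1,\dots,l_m}w\prod_iq_i(l_i)\le\prod_i\tau_i^{\theta_i}/\theta_i .
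\end{equation}
Put $r_i=1/(1-\theta_i)$, so that
$\prod_iq_i=\prod_j(\prod_{i\ne j}q_i^{r_i})^{\theta_j}$. Apply H\"older's
inequality, and in the $j$th factor sum over $l_j$ first. This bounds the left side
of \eqref{young} by $\prod_i\|q_i\|_{r_i}$. Since
$\|q_i\|_{r_i}^{r_i}\le\int_0^{\tau_i}r_it^{r_i-2}\dd t=\tau_i^{r_i-1}/\theta_i$,
the claim follows.

Normalize $\|z\|_{2,\infty}=1$ and put $p_k=|z_k|^2$, so that $p_i^*\le1/i$. In each
estimate below we fix one index, remove $T$ by the Cauchy--Schwarz inequality in the
remaining indices, and apply \eqref{young}.

For \eqref{T2}, fix an index $k$ among $k_0,\dots,k_m$ at which $p$ is largest. Take
$q_i=p\one_{p\le p_k}$ and $\theta_i=1/m$. This gives
$S(z,z)\le(m+1)M^mm^{m/2}\sum_kp_k$, and $m^m\le e^mm!$.

For \eqref{T1}, put $\tau=1/|B|$ and $v=\sqrt\tau\,\one_B$. Fix an index $k$ among
$k_1,\dots,k_m$ at which $p$ is largest. Use the weight $1/2$ for the sequence
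$v^2$ and the weight $1/(2m-2)$ for each of the $m-1$ copies of $p\one_{p\le p_k}$.
The terms of $S(v,z)$ with this value of $k$ contribute at most
\begin{equation}\label{onek}
mM^m(2m)^{m/2}\,\tau^{1/4}p_k^{3/4}.
\end{equation}
As $\sum_kp_k^{3/4}\le4N^{1/4}$, we obtain the second bound in the minimum. For the
first bound, sum \eqref{onek} only over $p_k>\tau$, where
$\sum p_k^{3/4}\le4\tau^{-1/4}$. In the remaining terms
$p_{k_1},\dots,p_{k_m}\le\tau$. There we fix $k_0\in B$ and take $\theta_i=1/m$,
which gives a total of at most $|B|\sqrt\tau\,M^m(m^m\tau)^{1/2}=M^mm^{m/2}$.
\end{proof}

Let $\xi$ be a centered random vector in $\RR^n$ with a convex law, let $G$ be an
independent standard Gaussian vector, and put $Y=\xi/2+G$. The density $e^{-V}$ of
$Y$ is smooth and log-concave. Differentiating it gives
\begin{equation}\label{tweedie}
f(y):=\tfrac12\EE[\xi\mid Y=y]=y-\nabla V(y),\qquad
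\nabla f(y)=\tfrac14\Cov(\xi\mid Y=y).
\end{equation}
Hence $0\preceq\nabla f\preceq I$ and $0\preceq\nabla^2V\preceq I$. Define
\[
R(z)=\EE f(Y+z),\qquad Q=\EE\nabla f(Y).
\]
This Gaussian observation is stochastic localization \cite{eldan} at a fixed time.
Part (ii) of the next lemma is a known consequence of the Poincar\'e inequality; see
\cite{LZ} and the references there.

\begin{lemma}\label{lem:response}
\begin{enumerate}[(i)]
\item There are symmetric $(m+1)$-tensors $T^{(m)}$ with
$\|T^{(m)}(v,\cdot,\dots,\cdot)\|_\HS\le|v|$ for all $v$ such that, locally
uniformly in $z$,
\[
\ip v{R(z)}=\ip v{Qz}+\sum_{m\ge2}\frac{T^{(m)}(v,z,\dots,z)}{\sqrt{m!}} .
\]
An orthogonal map that preserves the law of $\xi$ preserves $Q$ and all $T^{(m)}$.
\item If $\Sigma=\Cov\xi\preceq bI$, then $c_b\Sigma\preceq Q\preceq\Sigma/4$, where
$c_b>0$ depends only on $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
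(i) Let $\varphi(x)=\EE[\frac12|\xi/2+x|^2-V(\xi/2+x)]$. Then
$0\preceq\nabla^2\varphi\preceq I$ and
\[
R(z)=\EE\nabla\varphi(G+z)=\EE\big[\nabla\varphi(G)e^{\ip zG-|z|^2/2}\big].
\]
Expand the exponential as $\sum_m\ip{\He_m(G)}{z^{\otimes m}}/m!$, where the
$\He_m$ are the Hermite tensors. The terms $m=0$ and $m=1$ give $0$ and $Qz$. For
$m\ge2$, Gaussian integration by parts shows that
\[
\sqrt{m!}\,T^{(m)}:=\EE[\nabla\varphi(G)\otimes\He_m(G)]=\EE[\varphi(G)\He_{m+1}(G)].
\]
This tensor is symmetric and has the stated invariance. Parseval's identity and the
Gaussian Poincar\'e inequality give
$\|T^{(m)}(v,\cdot,\dots,\cdot)\|_\HS^2\le\Var\partial_v\varphi(G)\le|v|^2$.

(ii) By \eqref{tweedie}, $\frac14\ip{\Sigma v}v=\ip{Qv}v+\Var\ip v{f(Y)}$. By
Theorem~\ref{thm:KLS} and $(\nabla f)^2\preceq\nabla f$, the last variance is at
most $C_0(1+b/4)\ip{Qv}v$.
\end{proof}

\begin{theorem}\label{thm:lower}
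Let $u$ be given by \eqref{series} under Assumptions~\ref{as:basis}
and~\ref{as:coef}. There is $c>0$, depending only on $M$ and $b$, such that the
following hold.
\begin{enumerate}[(i)]
\item If $\beta\in L^1(\lambda)$ and almost surely $u\le\beta$ $\lambda$-a.e., then
$\int\beta\dd\lambda\ge c\|\gamma\|_{2,1}$. The same holds if $u\ge-\beta$.
\item $\EE\|u\|_\infty\ge c\|\gamma\|_{2,1}$.
\item If $\|\gamma\|_{2,1}=\infty$, then almost surely $u$ is essentially unbounded
both above and below.
\end{enumerate}
\end{theorem}

\begin{proof}
The assumptions are unchanged by $\xi\mapsto-\xi$, so we consider only upper
barriers. Discard the terms with $\gamma_k=0$ and arrange that
$\gamma_1\ge\gamma_2\ge\cdots$. Put $A_N=\sum_{k\le N}\gamma_k/\sqrt k$ and
$t_N=(\sum_{k>N}\gamma_k^2)^{1/2}$.

(i) Fix $N\le n$ and $\epsilon>0$. (If the series is finite, take $N=n$ to be its
length.) Let $z_k=\epsilon k^{-1/2}\one_{k\le N}$, so that
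$\|z\|_{2,\infty}\le2\epsilon$. Form $Y$ from $(\xi_1,\dots,\xi_n)$, and for
$x\in\Omega$ set
\[
z(x)=(z_k\psi_k(x))_{k\le n},\qquad v(x)=(\gamma_k\psi_k(x))_{k\le n},\qquad
L_x=e^{V(Y)-V(Y-z(x))}.
\]
Since $L_x=\EE[e^{\ip{z(x)}G-|z(x)|^2/2}\mid Y]$, we have $\EE L_x=1$ and
$\EE L_x^2\le e^{M^2\|z\|_2^2}$. Also $\EE[L_x\xi_k]=2R_k(z(x))$ for $k\le n$.
Therefore
\begin{equation}\label{test}
\int\beta\dd\lambda\ge\int\EE[L_xu(x)]\dd\lambda(x)
\ge2\int\ip{v(x)}{R(z(x))}\dd\lambda(x)-\sqrt b\,t_ne^{M^2\|z\|_2^2/2}.
\end{equation}
Insert the expansion of Lemma~\ref{lem:response}. By orthonormality the linear term
integrates to
\[
\sum_k\gamma_kQ_{kk}z_k\ge(c_b/b)\,\epsilon A_N .
\]
The term of degree $m$ is at most $S(\gamma\one_{[1,n]},z)/\sqrt{m!}$ in modulus.
Write $\gamma\one_{[1,n]}$ as a nonnegative combination of the $\one_{[1,i]}$, apply
\eqref{T1}, and sum by parts. This bounds the term by
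\[
(CM\epsilon)^m\Big(A_N+N^{1/4}\sum_{i>N}\gamma_ii^{-3/4}\Big)
\le(CM\epsilon)^m(A_N+\sqrt2\,t_N).
\]
Choose $\epsilon=\epsilon(M,b)$ so that
$\sum_{m\ge2}(CM\epsilon)^m\le c_b\epsilon/(2b)$. Letting $n\to\infty$ in
\eqref{test} gives $\int\beta\dd\lambda\ge(c_b\epsilon/b)(A_N-\sqrt2\,t_N)$. Now let
$N\to\infty$.

(ii), (iii) The law of $u$ on the closed span of the $\psi_k$ is convex, and each
$\xi_k$ is a continuous linear functional of $u$. Suppose that the closed convex set
$A=\{u\le r\ \lambda\text{-a.e.}\}$ has probability at least $p>0$. Conditionally on
$A$, the coefficients are still jointly convex, with covariance $\preceq(b/p)I$.

A log-concave density on $\RR$ with variance $\sigma^2$ is at most $1/\sigma$
\cite[Lem.~5.5]{LV}. So the conditional density of $\xi_k$ is at most $\sqrt b/p$,
and its conditional variance is at least $p^2/(12b)$. Part (i) thus applies to the
conditional law of $u-\EE[u\mid A]$, and gives
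\[
c(M,b,p)\,\|\gamma\|_{2,1}\le r+p^{-1}\EE\|u\|_{L^1}<\infty .
\]
This proves (iii). For (ii), take $r=2\EE\|u\|_\infty$ and $p=1/2$.
\end{proof}

\begin{remark}\label{rem:tails}
Convexity cannot be replaced by exponential tails. Choose an index $K$ with
$\PP(K=k)=\gamma_k^2/\|\gamma\|_2^2$ and let $u=\pm\|\gamma\|_2\psi_K$, with an
independent fair sign. This prior has the covariance of \eqref{series} with $b=1$,
and it is bounded by $M\|\gamma\|_2$ for every nonzero $\gamma\in\ell^2$.
\end{remark}

\section{Stationary convex measures}\label{sec:stationary}
Section~\ref{sec:lower} describes the effect of translating $Y$. Upper bounds
require control of exponential tilts instead. The following proposition passes from
one to the other. It does not assume stationarity.

\begin{proposition}\label{prop:tilt}
Let $\xi$ be a centered random vector in $\RR^n$ with a convex law and $\Cov\xi=I$.
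Let $z\in\RR^n$ and $g=z-R(z)$. Then $\log\EE\exp(c_1\ip g\xi)\le|z|^2$, where
$c_1>0$ is absolute.
\end{proposition}

\begin{proof}
Let $\rho$ be the law of $Y$. Its covariance is $\alpha I$ with $\alpha=5/4$. Put
$\Lambda(h)=\log\EE e^{\ip hY}$. The set $\{\Lambda<\infty\}$ is open, since every
finite tilt of $\rho$ is log-concave and so has exponential tails. Fix $h$ in this
set. For $0\le s\le1$, let $\rho_s\propto e^{s\ip hy}\rho$ and let $A_s$ be its
covariance. Let $\bar y$ be the mean of $\rho_1$, and put
\[
H=\ip h{\bar y}=\int_0^1\ip{A_sh}h\dd s .
\]
The relative entropy satisfies $D(\rho_1|\rho)=H-\Lambda(h)\le H$. We shall prove
that, for an absolute $C_1\ge2$,
\begin{equation}\label{goal}
\ip g{\bar y}\le C_1H+2|z|^2 .
\end{equation}

\emph{Step 1: the covariance stays bounded outside a subspace of dimension $CH$.}
Let $B_s=A_s^{-1/2}\dot A_sA_s^{-1/2}$, and let $W$ be a sample of $\rho_s$, centered
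and multiplied by $A_s^{-1/2}$. For symmetric $B$,
\[
\tr(BB_s)=\Cov\big(\ip{BW}W,\ip{A_s^{1/2}h}W\big).
\]
Theorem~\ref{thm:KLS} gives $\Var\ip{BW}W\le4C_0\|B\|_\HS^2$. Hence
$\|B_s\|_\HS^2\le4C_0\ip{A_sh}h$, which is the usual third moment bound
\cite{eldan,BKL}. Define
\[
\bar A_s=\alpha I+\int_0^sA_t^{1/2}(B_t^2)^{1/2}A_t^{1/2}\dd t,\qquad
\phi(s)=\|\log(\bar A_s/\alpha)\|_\HS^2 .
\]
Then $A_s\preceq\bar A_s\preceq\bar A_1$, so
$\|\bar A_s^{-1/2}A_s^{1/2}\|_{\mathrm{op}}\le1$ and
\[
\phi'(s)=2\tr\big[\log(\bar A_s/\alpha)\,\bar A_s^{-1/2}\dot{\bar A}_s\bar A_s^{-1/2}\big]
\le2\sqrt{\phi(s)}\,\|B_s\|_\HS .
\]
Thus $\phi(1)\le4C_0H$. Let $E$ be the span of the eigenvectors of $\bar A_1$ with
eigenvalue above $e\alpha$. Let $P_E$ and $P$ be the orthogonal projections onto $E$
and $E^\perp$. Then
\begin{equation}\label{step1}
r:=\dim E\le4C_0H,\qquad PA_sP\preceq e\alpha I\quad(0\le s\le1).
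\end{equation}

\emph{Step 2: transport on $E^\perp$.}
Let $\pi_s$ be the image of $\rho_s$ under $P$. By \eqref{step1} and
Theorem~\ref{thm:KLS}, its Poincar\'e constant is at most $C$. A measure $\pi$ with
Poincar\'e constant $C$ satisfies $W_2^2(\pi',\pi)\le2C\chi^2(\pi'|\pi)$ for all
$\pi'$, where $W_2$ is the quadratic Wasserstein distance \cite{liu}. Moreover,
uniformly in $s$,
\[
\chi^2(\pi_{s+\delta}|\pi_s)\le\chi^2(\rho_{s+\delta}|\rho_s)
=\delta^2\ip{A_sh}h+O(\delta^3).
\]
The triangle inequality along finer and finer partitions of $[0,1]$ gives
\begin{equation}\label{step2}
W_2(\pi_0,\pi_1)\le C\int_0^1\ip{A_sh}h^{1/2}\dd s\le C\sqrt H .
\end{equation}

\emph{Step 3: standard deviations on $E$.}
Choose orthonormal coordinates on $E$ in which the $E$-marginal of $\rho_1$ has
covariance $\mathrm{diag}(\sigma_1^2,\dots,\sigma_r^2)$, with
$\sigma_1\ge\dots\ge\sigma_r$. We claim that
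\begin{equation}\label{step3}
\sigma_1+\dots+\sigma_r\le CH .
\end{equation}
Let $U=P_EY$, and let $K$ be the increasing triangular (Knothe) map from the law of
$U$ to the $E$-marginal of $\rho_1$. Both densities are positive, continuous and
log-concave. Put $J_i=\partial_iK_i(U)>0$ and $U_t=(1-t)U+tK(U)$. A change of
variables, one coordinate at a time, gives
\begin{equation}\label{knothe}
\ent(U_t)=\ent(U)+\sum_i\EE\log(1-t+tJ_i).
\end{equation}
Since the density of $U$ is log-concave, it follows that
\[
0\le D(U_t|U)\le tD(U_1|U)-\sum_i\EE[\log(1-t+tJ_i)-t\log J_i].
\]
The integrands are nonnegative and $D(U_1|U)\le H$. Divide by $t$ and use Fatou's
lemma as $t\to0$. We get the standard inequality $\sum_i\EE[J_i-1-\log J_i]\le H$
(compare \cite{CG}).

Put $\tau_i=\exp\EE\log J_i$. Jensen's inequality and $\log\tau_i\le\tau_i/2$ give
$\sum_i\tau_i\le2H+2r\le CH$. For $l\le r$, the sum $\sum_{i\le l}\log\tau_i$ is the
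entropy of the first $l$ coordinates of $U_1$ minus that of the first $l$
coordinates of $U$. The latter is at most $\frac l2\log(2\pi e\alpha)$. By
Theorem~\ref{thm:slicing}, there is an absolute $C$ with
$\sum_{i\le l}\log(C\tau_i/\sigma_i)\ge0$ for every $l$. As the $\sigma_i$ are
nonincreasing, summation by parts gives
\[
\sum_i(C\tau_i-\sigma_i)\ge\sum_i\sigma_i\log(C\tau_i/\sigma_i)\ge0 .
\]
This proves \eqref{step3}.

\emph{Step 4: proof of \eqref{goal}.}
Couple $Y$ with $Y'\sim\rho_1$ as follows. Let $PY'$ be the image of $PY$ under the
optimal quadratic transport map from $\pi_0$ to $\pi_1$. Given $PY$, let $P_EY'$ be
the image of $P_EY$ under the Knothe map between the two conditional laws. Put
$Y_t=(1-t)(Y+z)+tY'$.

For $t<1$ the vector $PY_t$ determines $PY$, because the optimal map is monotone.
So $\ent(Y_t)=\ent(PY_t)+\ent(P_EY_t\mid PY)$. Entropy is concave along optimal
interpolations \cite{mccann}, and along Knothe interpolations by \eqref{knothe}.
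Hence $\ent(Y_t)\ge(1-t)\ent(Y)+t\ent(Y')$.

Let $\ell(t)=\EE[V(Y_t)-V(Y_t-z)]$, so that $\ell(0)=D(Y+z|\rho)\ge0$. Using the
convexity of $V$,
\[
\ell(t)=D(Y_t|\rho)-D(Y_t-z|\rho)\le D(Y_t|\rho)=\EE V(Y_t)-\ent(Y_t)
\le(1-t)\ell(0)+tH .
\]
The function $V-V(\cdot-z)$ is Lipschitz, so we may differentiate at $t=0$:
\[
\EE\ip F{Y'-Y-z}\le H,\qquad F:=\nabla V(Y+z)-\nabla V(Y).
\]
By \eqref{tweedie}, $\EE F=g$. Since $0\preceq\nabla^2V\preceq I$, we have
$|F|\le|z|$, and $F$ is a $1$-Lipschitz function of $Y$. Therefore
\[
\ip g{\bar y}\le H+|z|^2+|\EE\ip{F-g}{Y'-Y}| .
\]
The $E^\perp$-part of the last expectation is at most $C|z|\sqrt H$ in modulus, by
\eqref{step2}. In the coordinates of Step 3, the $E$-part is
$\sum_{i\le r}\Cov(F_i,Y_i'-Y_i)$. Theorem~\ref{thm:KLS} gives
$\Var F_i\le C_0\alpha$. So the $E$-part is at most
$C\sum_i(\sigma_i+\sqrt\alpha)\le CH$ in modulus, by \eqref{step1} and
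\eqref{step3}. This proves \eqref{goal}.

\emph{Step 5: conclusion.}
Take $h=tg$ with $0\le t\le t_0:=1/(2C_1)$ and $\Lambda(tg)<\infty$. Then
$H=t\ip g{\bar y}$, and \eqref{goal} gives
$\frac{\mathrm d}{\mathrm dt}\Lambda(tg)=\ip g{\bar y}\le4|z|^2$. So
$\Lambda(tg)\le|z|^2$ for all such $t$. The set of these $t$ is open in $[0,t_0]$,
and it is closed by Fatou's lemma. Hence it contains $t_0$. Finally,
$\log\EE e^{t_0\ip g\xi/2}\le\Lambda(t_0g)$.
\end{proof}

Convexity alone bounds the Laplace transform of $u(x)$ for $|t|\le c/\|\gamma\|_2$.
Stationarity lets us replace $\|\gamma\|_2$ here by the smaller norm
$\|\gamma\|_{2,\infty}$.

\begin{theorem}\label{thm:mgf}
Let $u$ be a sample of a stationary convex prior with finitely supported spectrum
$\gamma$. For every $x\in\TT^d$,
\[
\log\EE e^{tu(x)}\le Ct^2\|\gamma\|_2^2\qquad\text{whenever}\quad
|t|\,\|\gamma\|_{2,\infty}\le c .
\]
\end{theorem}

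\begin{proof}
Let $\Gamma$ be the support of $\gamma$, and let
$\xi=\sum_{k\in\Gamma}(\hat u_k/\gamma_k)e_k$. By stationarity $\xi$ has identity
covariance in $X_\Gamma$. Apply Lemma~\ref{lem:response} in this space. The operator
$Q$ commutes with translations, so it is a Fourier multiplier with symbol in
$[0,1/4]$.

Extend $T^{(m)}$ complex multilinearly, and put
$T_{k_0\dots k_m}=T^{(m)}(e_{k_0},\dots,e_{k_m})$. Splitting $e_{k_0}$ into real and
imaginary parts shows that this array satisfies the hypothesis of
Lemma~\ref{lem:tensor}. By translation invariance it vanishes unless
$k_0+\dots+k_m=0$. Thus $T=TW$ entrywise, where $W$ is formed from $\psi_k=e_k$.
Summing \eqref{T1} and \eqref{T2} over $m\ge2$, we find an absolute $\epsilon>0$
such that $\|\hat z\|_{2,\infty}\le\epsilon$ implies
\[
\|\widehat{R(z)}\|_{2,\infty}\le\tfrac12\|\hat z\|_{2,\infty},\qquad
\ip z{R(z)}\le\tfrac12|z|^2 .
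\]
Let $g\in X_\Gamma$ satisfy $\|\hat g\|_{2,\infty}\le\epsilon/2$. The map
$z\mapsto g+R(z)$ sends the ball $\{\|\hat z\|_{2,\infty}\le\epsilon\}$ into itself,
so it has a fixed point by Brouwer's theorem. At that point $g=z-R(z)$ and
$\frac12|z|^2\le\ip gz$, whence $|z|\le2|g|$. Proposition~\ref{prop:tilt} gives
$\log\EE e^{c_1\ip g\xi}\le4|g|^2$. Take $g=(t/c_1)\sum_k\gamma_ke_k$, for which
$c_1\ip g\xi=tu(0)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $u$ be a sample of $\mu_0\in\mathcal P(\gamma)$, where $\gamma\ne0$.
\begin{enumerate}[(i)]
\item If $\gamma$ is supported in $\{|k|\le n\}$ with $n\ge2$, then
$\EE\|u\|_\infty\lesssim\|\gamma\|_{2,\infty}\log n$.
\item Let $\omega_j=\|\gamma\one_{|k|\ge2^j}\|_{2,\infty}$. If
$\sum_{j\ge0}\omega_j<\infty$, then $u$ is almost surely continuous and
$\EE\|u\|_\infty\lesssim\gamma_0+\sum_{j\ge0}\omega_j$.
\item If $u$ is almost surely continuous, then
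$\kappa(\mu_0)\ge c/\|\gamma\|_{2,\infty}$, with $c$ absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Bernstein's inequality there is a grid $\mathcal N$ with
$|\mathcal N|\lesssim n^d$ and $\|u\|_\infty\le2\max_{\mathcal N}|u|$. With
$t=c/\|\gamma\|_{2,\infty}$, Theorem~\ref{thm:mgf} gives
\begin{equation}\label{grid}
\EE e^{t\|u\|_\infty/2}\le2|\mathcal N|\exp(Ct^2\|\gamma\|_2^2).
\end{equation}
Now use $\|\gamma\|_2^2\lesssim\|\gamma\|_{2,\infty}^2\log n$ and Jensen's
inequality.

(ii) For $l\ge0$, let $u_l$ be the part of $u$ with
$2^l-1\le\log_2|k|<2^{l+1}-1$. Its law is stationary and convex. By (i),
$\sum_l\EE\|u_l\|_\infty\lesssim\sum_l2^l\omega_{2^l-1}\le2\sum_j\omega_j$. So
$\sum_lu_l$ converges uniformly almost surely.

(iii) Keep the same $t$. The Fej\'er means $F_nu$ have spectrum at most $\gamma$, so
$\EE e^{t\|F_nu\|_\infty/2}<\infty$ by \eqref{grid}. Since $\|u-F_nu\|_\infty\to0$
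almost surely, \eqref{borell} gives $\EE e^{t\|u-F_nu\|_\infty/2}<\infty$ for large
$n$. By the Cauchy--Schwarz inequality, $\EE e^{t\|u\|_\infty/4}<\infty$.
\end{proof}

\begin{remark}\label{rem:weak}
A translation invariant covariance is not enough for (i). Let $d=1$, $n=L^2$ and
$\gamma_k=|k|^{-1/2}$ on $\Gamma=\{L\le|k|<n\}$, so that
$\|\gamma\|_{2,\infty}\le C$. The functions $g_i=\sum_k\gamma_ke_k(\cdot-i/L)$,
$1\le i\le L$, have a circulant Gram matrix $A$. Its eigenvalues are
$L\sum_{k\equiv r\bmod L}\gamma_k^2\ge c\log n$. The functions
$f_i=\sum_l(A^{-1/2})_{il}\,g_l$ are orthonormal, and
$\ip{g_i}{f_i}=(A^{1/2})_{ii}\ge c\sqrt{\log n}$.

Complete the $f_i$ to an orthonormal basis of $X_\Gamma$. Let $\xi=\sum\zeta_if_i$
with independent Laplace variables $\zeta_i$ of variance one, and let
$u=\sum\gamma_k\hat\xi_ke_k$. This convex prior has the same covariance as the
members of $\mathcal P(\gamma)$, and $u(i/L)=\ip{g_i}\xi$. If $i_*$ maximizes
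$|\zeta_i|$ over $i\le L$, averaging over the signs of the $\zeta_i$ gives
\[
\EE\|u\|_\infty\ge\EE[\operatorname{sgn}(\zeta_{i_*})u(i_*/L)]
\ge c\sqrt{\log n}\;\EE\max_{i\le L}|\zeta_i|\ge c(\log n)^{3/2}.
\]
\end{remark}

\subsection{Construction of extremal convex priors}
We now show that these bounds are attained. In this subsection all constants may
depend on $d$, the number $n$ is a positive integer, and $N=n^d$. The first building
block is bounded and has a prescribed spectrum.

\begin{lemma}\label{lem:bounded}
There is $c_2>0$ with the following property. If $\gamma$ is even and
$0\le\gamma_k\le c_2N^{-1/2}\one_{|k|\le n}$, then some member of
$\mathcal P(\gamma)$ satisfies $\|u\|_\infty\le1$ almost surely.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the support of $\gamma$. Let $\phi(t)=(1-t^2)^{-d-1}$ for $|t|<1$ and
$\phi(t)=\infty$ otherwise. For $A\subset\TT^d$ put $U_A(u)=N\int_A\phi(u(x))\dd x$.
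For an even sequence $\beta$ with $\beta_k\ge LN$, where $L$ is a large constant,
consider the density
\[
\frac1{Z(\beta)}\exp\Big(-U_{\TT^d}(u)-\frac12\sum_{k\in\Gamma}\beta_k|\hat u_k|^2\Big)
\]
on $X_\Gamma$. It defines a symmetric stationary convex prior $\mu_\beta$ on
$\{\|u\|_\infty\le1\}$. We first show that
\begin{equation}\label{CR}
\EE_\beta|\hat u_k|^2\ge1/(\beta_k+CN),\qquad k\in\Gamma.
\end{equation}

Let $I=[0,1/n]^d$, and define $\mu'$ like $\mu_\beta$ but with
$U_{\TT^d\setminus I}$ in place of $U_{\TT^d}$. By the Brascamp--Lieb inequality
\cite{BL}, multiplying a Gaussian density by a log-concave function does not
increase its covariance. Hence
$\EE'|\partial^\alpha u(x)|^2\le(2\pi n)^{2|\alpha|}3^d/L$ for every multi-index
$\alpha$. The Sobolev inequality, rescaled to $I$, gives
\[
\EE'\max_I|u|^2\le C\sum_{|\alpha|\le d}n^{-2|\alpha|}N\int_I\EE'|\partial^\alpha u|^2\dd x
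\le C/L .
\]
Fix $L$ so that this is at most $1/8$. Then $\mu'(\max_I|u|\le1/2)\ge1/2$, and so
\[
\EE_\beta e^{U_I}\le1/\EE'e^{-U_I}\le2e^{\phi(1/2)} .
\]
Suppose that $\|u\|_\infty\le1$ and $|u(0)|\ge1-\delta$, with $0<\delta\le1$. By
Bernstein's inequality, $1-u^2\le4\delta$ on a subcube of $I$ of side $c\delta/n$. So
$U_I\ge c/\delta$. It follows that $\phi''(u(0))\le CU_I^{d+3}$, and hence
$\EE_\beta\phi''(u(0))\le C$.

The same argument at a maximum point of $|u|$ gives
$U_{\TT^d}\ge c/(1-\|u\|_\infty)$. Thus the density is smooth and compactly
supported, and we may integrate by parts. Let $\psi$ be a normalized real Fourier
mode of frequency $k$. The Fisher information of $\mu_\beta$ in the direction $\psi$
equals
\[
\beta_k+N\,\EE_\beta\!\int\phi''(u)\psi^2\dd x=\beta_k+N\,\EE_\beta\phi''(u(0)).
\]
Since $\EE_\beta\ip u\psi^2=\EE_\beta|\hat u_k|^2$, the Cram\'er--Rao inequality
gives \eqref{CR}.

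Now minimize $\log Z(\beta)+\frac12\sum_k\beta_k\gamma_k^2$ over even $\beta$ with
$\beta_k\ge LN$. A minimizer exists, because $Z(\beta)$ is bounded below by a multiple
of $(\max_k\beta_k)^{-|\Gamma|/2}$. At the minimizer
$\EE_\beta|\hat u_k|^2\le\gamma_k^2$, with equality whenever $\beta_k>LN$. If
$c_2^2<1/(L+C)$, then \eqref{CR} rules out $\beta_k=LN$. So $\mu_\beta$ has spectrum
$\gamma$.
\end{proof}

The second building block has high peaks in every small cube. We detect them with
the packing argument used to prove the dual Sudakov inequality \cite[\S3.3]{LT}.

\begin{lemma}\label{lem:peaks}
For $n\ge n_0(d)$ there is a symmetric stationary convex prior with spectrum at most
$N^{-1/2}\one_{\sqrt n<|k|\le n}$ whose samples $w_n$ satisfy
\[
\EE\max_Iw_n\ge c\log n,\qquad \PP(w_n(0)\ge t)\ge\tfrac12e^{-Ct}\quad(t\ge0),
\]
for every cube $I$ of side $n^{-1/2}$.
\end{lemma}

\begin{proof}
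Let $v$ have density proportional to $\exp(-N\|v\|_{L^1})$ on $X_{\{|k|\le n\}}$,
and let $\sigma$ be its spectrum. By homogeneity, $N\EE\|v\|_{L^1}$ equals the
dimension of this space. So $\EE|v(0)|\le3^d$, and
$\sum_k\sigma_k^2=\EE v(0)^2\le C$ by \eqref{borell}. Let $\Pi$ be the projection onto
the frequencies with $\sqrt n<|k|\le n$ and $\sigma_k^2\le L/N$. It discards at most
$CN/L+C\sqrt N$ frequencies. Put $w_n=\Pi v/\sqrt L$, which has the required
spectrum.

With $q=\lfloor n/d\rfloor$, consider the Fej\'er kernel
\[
\chi(x)=\prod_{i=1}^d\Big(\frac{\sin\pi qx_i}{q\sin\pi x_i}\Big)^2 .
\]
It lies in $X_{\{|k|\le n\}}$, with $\chi(0)=1$ and
$|\hat\chi_k|\le\|\chi\|_{L^1}\le C/N$. Fix $L$, and take $n_0$ large, so that
$\|\chi-\Pi\chi\|_\infty\le1/8$. Shifting a set by $t\chi(\cdot-x)$ changes its
probability under the law of $v$ by a factor of at most $e^{Ct}$. Shifting
$\{\Pi v(0)\ge0\}$ by $2t\chi$ proves the tail bound.

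Choose at least $n^{1/4}$ points $x_i\in I$ at mutual $\ell^\infty$-distance at least
$1/q$. For $i\ne l$ we have $\chi(x_i-x_l)\le1/4$, so
$\Pi\chi(0)-\Pi\chi(x_i-x_l)\ge1/2$. Let $r=2\EE\max_I|\Pi v|$ and
$A=\{\max_I|\Pi v|\le r\}$. The sets $A+5r\chi(\cdot-x_i)$ are disjoint, as one sees
by applying $\Pi$ and evaluating at $x_i$. Each has probability at least
$\frac12e^{-Cr}$. Hence $r\ge c\log n$. By symmetry,
$\EE\max_I|w_n|\le\EE|w_n(0)|+2\EE\max_Iw_n$. As $\EE|w_n(0)|\le C$, the first claim
follows after increasing $n_0$.
\end{proof}

\begin{assumption}\label{as:spectrum}
The sequence $\gamma\in\ell^2(\ZZ^d)$ is nonzero, $\gamma_0=0$, and $\gamma_k=a(|k|)$
for $k\ne0$, where $a:[1,\infty)\to[0,\infty)$ is nonincreasing. For $j\ge0$ we put
$s_j=2^{jd/2}a(2^j)$ and $\bar s_j=\sup_{i\ge j}s_i$.
\end{assumption}

Counting lattice points in dyadic annuli gives
\begin{equation}\label{dyadic}
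\|\gamma\|_{2,1}\asymp\sum_js_j,\qquad\|\gamma\|_{2,\infty}\asymp\bar s_0,\qquad
\omega_j\lesssim\bar s_j .
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\gamma$ satisfy Assumption~\ref{as:spectrum}.
\begin{enumerate}[(i)]
\item $\inf_{\mathcal P(\gamma)}\EE\|u\|_\infty\asymp\sum_js_j$. If the sum is finite,
some member of $\mathcal P(\gamma)$ has continuous samples with
$\|u\|_\infty\lesssim\sum_js_j$ almost surely. Otherwise every member is almost
surely unbounded above and below.
\item $\sup_{\mathcal P(\gamma)}\EE\|u\|_\infty\asymp\sum_j\bar s_j$. If the sum is
finite, every member has continuous samples. Otherwise some member is almost surely
unbounded.
\item If $\sum_js_j<\infty$, then $\inf\kappa(\mu_0)\asymp1/\bar s_0$, where the
infimum is over the members with continuous samples.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bound and the unboundedness follow from Theorem~\ref{thm:lower} and
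\eqref{dyadic}. Conversely, Lemma~\ref{lem:bounded} and a rescaling give a prior with
spectrum $\gamma\one_{2^j\le|k|<2^{j+1}}$ that is bounded by $Cs_j$. Add independent
samples of these priors. This construction also works for every even spectrum
dominated by $\gamma$.

(ii) The upper bound and the continuity follow from Theorem~\ref{thm:upper} and
\eqref{dyadic}. For the converse, let $j(l)$ maximize $s_j$ over $2^l\le j<2^{l+1}$.
Then
\[
\sum_j\bar s_j\le s_0+2\sum_{l\ge0}j(l)\,s_{j(l)} .
\]
Fix a large $l_0=l_0(d)$. By (i), the term $s_0$ and the terms with $l<l_0$ add up to
at most $C\EE\|u\|_\infty$ for every member of $\mathcal P(\gamma)$. Among the
$l\ge l_0$, keep a residue class modulo $3$ that carries at least a third of the
remaining sum. Call the retained maximizers $j_1<j_2<\cdots$ and put $n_i=2^{j_i}$.
Then $n_{i+1}\ge n_i^4$.

Take independent samples $w_{n_i}$ from Lemma~\ref{lem:peaks}. The spectra of the
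fields $s_{j_i}w_{n_i}$ have disjoint supports and are at most $\gamma$. Let $u$ be
their sum plus an independent stationary Gaussian field that supplies the missing
variances. The law of $u$ belongs to $\mathcal P(\gamma)$.

Put $u_i=\sum_{m\le i}s_{j_m}w_{n_m}$ and $M_i=\EE\max u_i$. Since $u_i$ is symmetric
and has integral zero, $\EE\|u_i\|_\infty\le2M_i$. Given $u_{i-1}$, choose from a
fixed finite cover of $\TT^d$ a cube of side $n_i^{-1/2}$ that contains a maximum
point of $u_{i-1}$. By Bernstein's inequality, $u_{i-1}$ oscillates by at most
$C\|u_{i-1}\|_\infty/n_{i-1}$ on this cube. Lemma~\ref{lem:peaks} and independence
give $M_1\ge c\,j_1s_{j_1}$ and
\[
M_i\ge(1-C/n_{i-1})M_{i-1}+c\,j_is_{j_i},\qquad i\ge2 .
\]
For large $l_0$ we have $\sum_iC/n_i\le1/2$, so
$M_i\ge\frac c2\sum_{m\le i}j_ms_{j_m}$. Moreover $\EE\|u\|_\infty\ge M_i$, because
$u-u_i$ is symmetric and independent of $u_i$. This proves the lower bound. If
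$\EE\|u\|_\infty=\infty$, then \eqref{borell} and the zero--one law show that
$\|u\|_\infty=\infty$ almost surely.

(iii) The lower bound is Theorem~\ref{thm:upper}(iii). For the upper bound, pick $j$
with $s_j\ge\bar s_0/2$. If $2^j\ge n_0$, let $w=s_jw_{2^j}$. Otherwise
$s_j\le Ca(1)$, and we let
\[
w(x)=\sqrt2\,a(1)(\zeta_1\cos2\pi x_1+\zeta_2\sin2\pi x_1),
\]
where $\zeta\in\RR^2$ has density proportional to $e^{-\sqrt3|\zeta|}$. In both cases
the law of $w$ is stationary and convex, its spectrum is at most $\gamma$, and
$\EE e^{C\|w\|_\infty/\bar s_0}=\infty$. Supply the missing variances with an
independent bounded continuous field from the proof of (i).
\end{proof}

\begin{remark}
The two criteria differ from each other and from the Gaussian one. For $\nu>0$ let
$a(r)=\max\{4^{-\nu l}2^{-4^ld/2}:l\ge0,\ 2^{4^l}\ge r\}$. Some member of
$\mathcal P(\gamma)$ is continuous for every $\nu>0$. All members are continuous
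exactly when $\nu>1$. By the entropy criterion \cite{MP}, the Gaussian member is
continuous exactly when $\nu>1/2$.
\end{remark}

\section{Practical considerations and examples}\label{sec:examples}

\subsection{Discretization by projection}
Let $\gamma$ satisfy Assumption~\ref{as:spectrum}, and let $P_n$ keep the frequencies
$|k|<n=2^J$. For every member of $\mathcal P(\gamma)$, the remainder $u-P_nu$ again
has a stationary convex law. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{trunc}
\sum_{j>J}s_j\ \lesssim\ \EE\|u-P_nu\|_\infty\ \lesssim\
J\bar s_J+\sum_{j\ge J}\bar s_j .
\end{equation}
The Hellinger estimate of \cite[\S4.1]{HN} is derived from a bound on
$\|u-P_nu\|_X$. For $X=C(\TT^d)$, the left side of \eqref{trunc} limits the rate that
this method can give, whichever member of $\mathcal P(\gamma)$ is used. The Hellinger
error for a particular forward map may still be smaller.

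\subsection{Example 1: A spectrum at the edge of continuity}
For fixed $\nu$, both $s_j$ and $\bar s_j$ are of order $(j+1)^{-\nu}$, so the two
criteria of Theorem~\ref{thm:sharp} coincide. If $1/2<\nu\le1$, every stationary
convex prior with this spectrum is almost surely unbounded above and below. If
$\nu>1$, every one of them is continuous, and by \eqref{trunc} its expected
truncation error in the uniform norm has order $(\log n)^{1-\nu}$. Thus the Gaussian
threshold and the Gaussian rate hold throughout the class.

\subsection{Example 2: A nonnegative source}
Let $1+u$ be a nonnegative sample of a convex prior on $L^2(\TT^d)$, with $\EE u=0$.
Suppose that the covariance is the Fourier multiplier
$\sigma^2|k|^{-d}\one_{1\le|k|\le n}$, where $n\ge2$. The prior itself need not be
stationary. Theorem~\ref{thm:lower}(i) gives $\sigma\log n\lesssim1$, and so
\begin{equation}\label{contrast}
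\EE\|u\|_{L^2}^2\asymp\sigma^2\log n\lesssim\frac1{\log n}.
\end{equation}
By Theorem~\ref{thm:sharp}(i) this order is attained. By Remark~\ref{rem:tails}, a
bounded prior that is not convex can have variance of order one under the same
constraints.

The posterior inherits this restriction. Fix $y$, and suppose that
$\Phi(\cdot\,;y)$ is nonnegative and bounded on bounded subsets of $L^2$. By
\eqref{contrast}, a ball independent of $n$ has prior mass at least $1/2$. So the
density \eqref{bayes} is bounded uniformly in $n$, and the posterior expectation of
$\|u\|_{L^2}^2$ is $O(1/\log n)$. As the resolution grows, the posteriors converge to
the point mass at the constant source, whatever the data.

\subsection{Example 3: Permeability of a porous medium}
Let $X=C^1(\TT^2)$ with the norm
$\max\{\|u\|_\infty,\|\partial_1u\|_\infty,\|\partial_2u\|_\infty\}$. Consider a
stationary convex prior with $\gamma_0=0$ and $\sum_k|k|^2\gamma_k^2<\infty$. The law
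of $\partial_iu$ is stationary and convex, with spectrum $2\pi|k_i|\gamma_k$. For
$\gamma_k=|k|^{-2}(\log e|k|)^{-\nu}$ with $\nu>1/2$, Theorems~\ref{thm:lower}
and~\ref{thm:upper} show that the prior is concentrated on $X$ exactly when $\nu>1$.
These samples do not lie in $H^s$ for any $s>1$, so no embedding of $H^s$ into $C^1$
applies to them.

Now let the spectrum be arbitrary, with $\gamma_0=0$, and let the prior be
concentrated on $X$. Suppose that $\Phi$ satisfies \cite[Assumption~1]{HN} with growth
constants $\alpha_1,\alpha_2$. By \cite[\S2]{HN}, the inverse problem is well-posed if
\eqref{kappa} holds for some positive $\kappa\ge\alpha_1+2\alpha_2$. Applying
Theorem~\ref{thm:upper}(iii) to $u$ and its two derivatives, we see that it suffices
to have
\[
(\alpha_1+2\alpha_2)\,\big\|(|k|\gamma_k)_k\big\|_{2,\infty}\le c
\]
for an absolute constant $c$. An admissible rescaling of the prior can therefore be
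read from its covariance, up to this constant.

\section{Closing remarks}
Convexity restricts the covariance of a bounded or positive prior in a way that
exponential tails do not. When the eigenfunctions are uniformly bounded, no
dependence between the coefficients removes the condition
$\|\gamma\|_{2,1}<\infty$. For stationary convex priors with radially nonincreasing
spectra, we found the best and the worst expected uniform norm, and the worst
exponential integrability constant, up to factors that depend only on the dimension.

Some questions remain. For irregular spectra our necessary and sufficient conditions
need not be sharp. It would be interesting to find the analogues of the
Marcus--Pisier entropy integral for the best and the worst convex prior. We also have
not computed the numerical constants, which would be needed to apply the criterion of
Example~\ref{ex:darcy} in a computation.

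\begin{thebibliography}{99}

\bibitem{BK} K.~Balasubramanian and S.~Kasiviswanathan.
A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures.
arXiv:2610.07728, 2026.

\bibitem{BMM} W.~Bednorz, R.~Martynek, and R.~Meller.
Sudakov minoration for unconditional log-concave vectors. arXiv:2609.31782, 2026.

\bibitem{BKL} P.~Bizeul, B.~Klartag, and J.~Lehec.
Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture.
arXiv:2610.05474, 2026.

\bibitem{BDG} E.~Bolthausen, J.-D. Deuschel, and G.~Giacomin.
Entropic repulsion and the maximum of the two-dimensional harmonic crystal.
\emph{Annals of Probability}, 29:1670--1692, 2001.

\bibitem{borell} C.~Borell. Convex measures on locally convex spaces.
\emph{Arkiv f\"or Matematik}, 12:239--252, 1974.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
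inequalities for log concave functions, and with an application to the diffusion
equation. \emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem{CG} D.~Cordero-Erausquin and N.~Gozlan.
Transport proofs of weighted Poincar\'e inequalities for log-concave distributions.
\emph{Bernoulli}, 23:134--158, 2017.

\bibitem{eldan} R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\emph{Geometric and Functional Analysis}, 23:532--569, 2013.

\bibitem{EL} R.~Eldan and J.~Lehec.
Bounding the norm of a log-concave vector via thin-shell estimates.
arXiv:1306.3696, 2013.

\bibitem{HN} B.~Hosseini and N.~Nigam.
Well-posed Bayesian inverse problems: priors with exponential tails.
arXiv:1604.02575, 2016.

\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}.
Cambridge University Press, second edition, 1985.

\bibitem{KL} B.~Klartag and J.~Lehec.
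Affirmative resolution of Bourgain's slicing problem using Guan's bound.
\emph{Geometric and Functional Analysis}, 35, 2025.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{LZ} S.~Li and I.~Zadik.
Functional inequalities from the fundamental limits of Bayesian estimation.
arXiv:2611.05831, 2026.

\bibitem{liu} Y.~Liu.
The Poincar\'e inequality and quadratic transportation-variance inequalities.
\emph{Electronic Journal of Probability}, 25, 2020.

\bibitem{LV} L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30:307--358, 2007.

\bibitem{MP} M.~B. Marcus and G.~Pisier.
\emph{Random Fourier Series with Applications to Harmonic Analysis}.
Princeton University Press, 1981.

\bibitem{mccann} R.~J. McCann. A convexity principle for interacting gases.
\emph{Advances in Mathematics}, 128:153--179, 1997.

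\bibitem{MiP} P.~Mi{\l}o\'s and R.~Peled.
Delocalization of two-dimensional random surfaces with hard-core constraints.
arXiv:1404.5895, 2014.

\bibitem{stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective.
\emph{Acta Numerica}, 19:451--559, 2010.

\bibitem{harge}
A quantitative reverse Harg\'e inequality and applications in convex geometry.
Preprint, arXiv:2612.43060.

\bibitem{uncond}
Suprema of unconditional log-concave processes and the entropy of exponential tilts.
Preprint, arXiv:2612.33733.

\end{thebibliography}
\end{document}
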